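# The Minimax Regret of Every Policy Class Under Adversarial Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative system that learns when to answer from thumbs-up/down feedback never sees how its other responses would have been rated. The cost of this missing feedback depends on the class of policies it competes with. For a class with $K$ responses per question and Littlestone dimension $d$, the known general bounds place the regret anywhere between $\sqrt{(K+d)T}$ and $\sqrt{KdT}$, up to logarithms. We close this gap for every class of deterministic policies and every horizon. Against adaptive adversaries, the minimax regret equals
$$\sup_{nk\le T}\ \sqrt{kT/n}\;\mathrm L_{n,k}$$
up to a factor $O(\ln^{5/2}T)$ that depends neither on the class nor on the number of responses. The *concealed mistake bound* $\mathrm L_{n,k}$ counts the mistakes that can be forced in $n$ noiseless rounds, using responses that an observer of the questions alone cannot guess with probability above $1/k$. The theorem covers both context-aware abstention and ordinary adversarial contextual bandits. We use it to find the cost of choosing among several generators, to bound the regret of arbitrary unions of classes, and to show that no horizon-free dimension can play the role that the Littlestone dimension plays under full feedback.

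## 1 Introduction

Language models sometimes give wrong answers, and a standard remedy is to let them abstain. Selective prediction and conformal abstention calibrate this decision on labeled i.i.d. data [2, 3]. A deployed system has less to work with. Its questions may depend on its earlier behavior, and users rate only the response they were shown.

Lee, Jung and Park [1] formalize this situation as an adversarial bandit problem and convert regret bounds into bounds on selective risk. They study thresholds on the confidence score of one generator. Thresholds that give the same response share their feedback, which yields regret $O(\sqrt{T\ln|\mathcal H|})$, the full-feedback order. They leave context-aware abstention through contextual bandits as a direction for future work.

A general policy may use the whole question to choose among many answers or to abstain. Policies still share feedback whenever they agree, but it has not been known how much this sharing is worth. Suppose a class has $K$ responses per question and Littlestone dimension $d$. Standard arguments give a lower bound of order $\sqrt{(K+d)T}$. Running Exp4 over a Littlestone cover, as in [10, 11], gives $\sqrt{KdT}$ up to logarithms. Binary classification with full feedback has no such gap: every class has minimax regret $\Theta(\sqrt{dT})$ [14, 16]. This leaves a basic question: *what is the minimax regret of a given class under adversarial bandit feedback?*

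We answer it up to a polylogarithmic factor in $T$ (Theorem 1). The answer comes from a noiseless prediction problem that involves no losses and no exploration. It compares two observers of a random policy. One sees the policy's past responses, and we count its mistakes. The other sees only what is asked, and its uncertainty sets the price of each mistake.

The lower bound uses an adversary that selects the comparator from feedback the learner never saw. The upper bound analyzes posterior sampling by chaining over observers who are told the comparator's past responses at increasing rates. Section 4 gives three applications.

### 1.1 Related Work

**Abstention and Apple Tasting.** With one generator, feedback arrives only when the system answers. This is apple tasting [4]. Its agnostic regret is $\sqrt{dT}$ up to logarithms [5], which our formula recovers.

**Contextual Bandits.** Exp4 and Exp4-IX attain $O(\sqrt{KT\ln|\mathcal H|})$ [6, 7]. Chase, Ito and Mehalel [8] prove a lower bound of order $\sqrt{KT\ln(|\mathcal H|/K)}$ for the worst class of a given size. Bacchiocchi, Cesari and Colomboni [9] show that adaptive adversaries force an additional logarithm in high-probability bounds for $K$-armed bandits. These results do not determine the regret of an arbitrary given class.

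**Complexity Measures.** The Littlestone dimension and sequential Rademacher complexity govern full-feedback learning [13–16]. For bandit classification, the bandit Littlestone dimension decides online learnability [10, 11], and the bandit DS dimension determines realizable PAC sample complexity [12]. Hanneke and Wang [18] characterize learnability of adversarial noisy bandits. The decision-estimation coefficient bounds adversarial regret from both sides [17], but only its upper bound contains the logarithm of the number of policies. That estimation cost is what a characterization for policy classes has to identify.

**Techniques.** Passing to a Bayesian problem and analyzing posterior sampling by information theory follows [19, 20]. Chaining was combined with mutual information in [21], and sampling was related to online learning in [16]. Our adversary refreshes its state after each observation, as the adversary of [8] refreshes advice. It also charges a small price for exploration, as in [22].

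## 2 Context-Aware Abstention Under Adversarial Bandit Feedback

Let $\mathcal X$ be a set of questions and $\mathcal Y$ a set of answers. Both are arbitrary, and an answer may be a text or the index of a generator. The set of responses is $\mathcal A=\mathcal Y\cup\{\texttt{IDK}\}$. A policy class is a nonempty set $\mathcal H\subseteq\mathcal A^{\mathcal X}$. We write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$ and $K=\sup_x|\mathcal H(x)|$.

Fix a target risk $\alpha\in(0,1)$. In each round $t=1,\dots,T$:

1. The adversary, knowing all earlier rounds, chooses a question $x_t$ and errors $e_t\in[0,1]^{\mathcal Y}$.
2. The learner sees $x_t$ and draws a response $a_t\in\mathcal A$.
3. The learner sees only $e_t(a_t)$, where $e_t(\texttt{IDK}):=\alpha$.

Each random choice is from a finitely supported distribution.

**Goal.** Suppose the learner gives $N_T$ answers with average error, or *selective risk*, $\mathrm{SR}_T$. The risk violation of [1] is
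$$\mathcal V_T=\sum_{t=1}^T\big(e_t(a_t)-\alpha\big)=N_T(\mathrm{SR}_T-\alpha).$$
Define $\mathcal V_T(h)$, $N_T(h)$ and $\mathrm{SR}_T(h)$ in the same way for a policy $h$ on the realized sequence. We study
$$\mathrm{Reg}_T=\mathcal V_T-\min_{h\in\mathcal H}\mathcal V_T(h),\qquad \mathcal R_T(\mathcal H)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\,\mathrm{Reg}_T .$$
Up to scaling, the regret of [1] with trade-off parameter $\lambda$ is this regret with $\alpha+1/\lambda$ in place of $\alpha$.

Regret controls both risk and answer rate. Suppose $\mathcal H$ contains the policy that always abstains, and $\mathrm{Reg}_T\le B$. Then $-\alpha N_T\le\mathcal V_T\le\mathcal V_T(h)+B$ for all $h\in\mathcal H$, so
$$\mathcal V_T\le B,\qquad N_T\ge\big(1-\mathrm{SR}_T(h)/\alpha\big)N_T(h)-B/\alpha .$$

Deleting $\texttt{IDK}$ from $\mathcal A$ gives the usual adversarial contextual bandit problem. Theorem 1 and its proof hold for that problem as written, with $\alpha=1/2$.

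## 3 A Characterization by Concealed Mistakes

### 3.1 The Concealed Mistake Bound

**Definition 1.** A *scenario* of length $n$ is a finitely supported joint law of a policy $h\in\mathcal H$ and *probes* $g_1,\dots,g_n$. A probe $g_s=(x_s,S_s)$ consists of a question and a finite set $S_s\subseteq\mathcal Y$ of *marked* answers. Its *outcome* is
$$z_s=\begin{cases}h(x_s)&\text{if }h(x_s)\in S_s,\\ \star&\text{otherwise.}\end{cases}$$
For real $k\ge1$, the scenario is *$k$-concealed* if, almost surely,
$$\mathbb P\big(h(x_s)=y\mid g_1,\dots,g_s\big)\le 1/k\qquad\text{for all }s\le n,\ y\in S_s .$$
A *predictor* knows the scenario and guesses each $z_s$ from $g_1,\dots,g_s$ and $z_1,\dots,z_{s-1}$. Set
$$\mathrm L_{n,k}(\mathcal H)=\sup_{\substack{k\text{-concealed scenarios}\\ \text{of length }n}}\ \min_{\text{predictor}}\ \mathbb E[\text{number of wrong guesses}],$$
$$\mathfrak C_T(\mathcal H)=\sup_{n\in\mathbb N,\ k\ge1,\ nk\le T}\ \sqrt{kT/n}\;\mathrm L_{n,k}(\mathcal H).$$

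The predictor sees past outcomes, whereas the concealment condition does not involve them.

To interpret the weight, repeat each probe $m=T/n$ times. A learner that cannot guess the policy's answer tries it about $m/k$ times, so it cannot detect a bias of order $\sqrt{k/m}$. Each mistake of the predictor should therefore cost about $m\sqrt{k/m}=\sqrt{kT/n}$.

The familiar bounds follow directly from the definition.

**Lemma 1.** *Let $d$ be the Littlestone dimension of $\mathcal H$. Then $\mathrm L_{n,k}\le Kn/k$, and*
$$\tfrac12\sqrt{T\min\{\max\{K-1,d\},T\}}\ \le\ \mathfrak C_T\ \le\ \min\Big\{T,\sqrt{KT\log_2|\mathcal H|}\Big\}.$$

### 3.2 Regret Bound

**Theorem 1.** *There is a universal constant $C$ such that the following hold for every class $\mathcal H$, every $\alpha\in(0,1)$ and every $T\ge2$.*

*(i) Even if the adversary uses only errors in $\{0,1\}$,*
$$\mathcal R_T(\mathcal H)\ \ge\ \frac{\min\{\alpha,1-\alpha\}}{180}\,\mathfrak C_T(\mathcal H).$$

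*(ii) For every $\delta\in(0,1)$ there is a learner such that, against every adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\ \le\ C\,\mathfrak C_T(\mathcal H)\,\ln^2T\,\sqrt{\ln(T/\delta)} .$$
*In particular, $\delta=1/T$ gives $\mathcal R_T(\mathcal H)=O(\mathfrak C_T(\mathcal H)\ln^{5/2}T)$.*

The proofs are in Appendices B.2 and B.3. Some logarithmic factor is necessary in (ii). For $K$ constant policies, a predictor errs at most once, so $\mathfrak C_T\le\sqrt{KT}$. The high-probability regret of this class has order $\sqrt{KT\ln(K/\delta)}$ [9].

### 3.3 Lower Bound: Hiding the Comparator

If an adversary plants a good policy in advance, the feedback gradually reveals where that policy plays, and concealment is lost. Our adversary chooses the policy as the game proceeds.

It repeats each probe for a block of rounds. Every marked answer carries a hidden bias, which is redrawn whenever the learner tries that answer. At the end of the block, the adversary draws the outcome $z_s$. It favors answers whose *unrevealed* errors were lower than the learner's record suggests. Given the probes and earlier outcomes, this choice is independent of the record, so concealment survives all $n$ blocks. A small penalty on marked answers makes it unprofitable to sample them heavily.

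### 3.4 Upper Bound: Chaining Over Observers

By the minimax theorem we may fix a randomized adversary. The learner samples from the posterior of the best policy's response. Since the best policy depends on the learner's own actions, this rule is defined by a fixed point.

Consider the answers with posterior probability about $1/k$. Introduce an observer who is told the best policy's outcome at one random round in each past block of length $m$. These rounds form a $k$-concealed scenario, so the observer makes at most about $m\mathrm L_{T/m,k}$ mistakes over all $T$ rounds. For the same reason, what it is told has entropy at most about $\mathrm L_{T/m,k}\ln T$, which limits how well it can forecast the errors. Together these facts bound one step of a chain over dyadic $m$ by roughly $\sqrt{km\ln T}\,\mathrm L_{T/m,k}$.

## 4 Applications

Here $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$ and factors depending only on $\alpha$. The proofs are in Appendices B.4–B.6.

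### 4.1 Abstention With Several Generators

Let $\mathcal Y=\{1,\dots,G\}$ index generators. Let $\mathcal S_1\supseteq\dots\supseteq\mathcal S_G$ be classes of selection functions $\mathcal X\to\{0,1\}$, with Littlestone dimensions $d_1\ge\dots\ge d_G\ge1$. A policy chooses a generator $i$ and a function in $\mathcal S_i$. It responds with $i$ where that function is $1$ and abstains elsewhere.

**Corollary 1.** *If $T\ge\sum_i d_i$, then*
$$\tfrac12\max_j\sqrt{j\,d_j\,T}\ \le\ \mathfrak C_T\ \le\ \sqrt{2T\textstyle\sum_i d_i},\qquad\text{and hence}\qquad\mathcal R_T=\tilde\Theta\Big(\sqrt{T\textstyle\sum_i d_i}\Big).$$

For $G=1$, bandit feedback costs at most logarithmic factors, in agreement with [1, 5]. With $G$ generators and $H$ distinct thresholds, the regret is $\Omega(\sqrt{GT\ln H})$ even when all generators use the same score.

The choices $d_i=\lceil G/i\rceil$ and $d_i=G$ give the same $K$, and Littlestone dimensions that differ by at most one. Their regrets are $\tilde\Theta(\sqrt{GT})$ and $\tilde\Theta(G\sqrt T)$. Thus both ends of the previously known range occur.

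### 4.2 Unions of Arbitrary Classes

Combining bandit learners usually requires a stability assumption on them [23]. Using both directions of Theorem 1 gives a bound on minimax regret with no such assumption.

**Corollary 2.** *For arbitrary classes $\mathcal H_1,\dots,\mathcal H_M$,*
$$\mathcal R_T\Big(\bigcup_i\mathcal H_i\Big)=\tilde O\bigg(\sqrt{\ln(2M)\Big(MT+\sum_i\mathcal R_T(\mathcal H_i)^2\Big)}\bigg).$$

Corollary 1 shows that the sum of squares is attained up to logarithms.

### 4.3 No Horizon-Free Dimension

One might hope to replace $\mathfrak C_T$ by $\sqrt{D(\mathcal H)\,T}$ for a single dimension $D(\mathcal H)$. This fails because the cost of bandit feedback can appear arbitrarily late.

**Theorem 2.** *For all integers $T_0\ge G\ge3$ there are a finite class with $G$ answers and a horizon $T_1\ge T_0$, with $\ln T_1=O(\ln G\ln T_0)$, such that*
$$\mathfrak C_T\le G\sqrt T\ \text{ for all }T,\qquad \mathfrak C_T\le4\sqrt{GT}\ \text{ for }T\le T_0,\qquad \mathfrak C_T\ge G\sqrt{T/2}\ \text{ for }T\ge T_1.$$
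*Consequently, there is no finite-valued function $D$ and constant $c$ such that $\mathcal R_T(\mathcal H)=\tilde\Theta(\sqrt{D(\mathcal H)T})$ uniformly over finite classes and horizons $T\ge D(\mathcal H)^c$.*

## 5 Conclusion

The concealed mistake bound determines the minimax regret of every deterministic policy class under adversarial bandit feedback, at every horizon, up to a polylogarithmic factor. It measures how much policies gain from sharing feedback, and it reduces regret bounds in either direction to a noiseless prediction problem.

**Limitation.** The learner is obtained from minimax and fixed-point arguments, and we make no claim about its running time. We do not determine the optimal power of $\ln T$ or the dependence on $\alpha$ near $0$ and $1$. The lower bound uses adaptivity and allows several answers to be correct at once. Oblivious adversaries and problems with a single correct label may have smaller regret.

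## A Preliminaries

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. We use three elementary facts.

**Hellinger distance.** Let $\mathrm D(\mu,\nu)^2=\sum(\sqrt\mu-\sqrt\nu)^2$. Then $\mathrm D$ is a metric, it does not increase when a map is applied to both laws, and $\mathrm D^2\le\mathrm{KL}$. By Cauchy–Schwarz,
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le \mathrm D(\mu,\nu)\sqrt{2\mathbb E_\mu f^2+2\mathbb E_\nu f^2}.\tag{1}$$

**Uncertainty of an outcome.** For a law $p$ on $S\cup\{\star\}$, let
$$u(p)=\sum_{y\in S}p(y)(1-p(y)),\qquad \mathrm{err}(p)=1-\max_z p(z).$$
For every $\eta\in(0,1)$,
$$\tfrac12\mathrm{err}(p)\le u(p)\le2\,\mathrm{err}(p),\qquad H(p)\le2u(p)\ln(1/\eta)+|S|\eta.\tag{2}$$
For the first part, $1-\sum_zp(z)^2$ lies in $[\mathrm{err}(p),2\,\mathrm{err}(p)]$. It also lies in $[u(p),2u(p)]$, because $p(\star)(1-p(\star))\le u(p)$.

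For the second part, $H(p)$ is at most the sum of the entropies of the indicators of $y\in S$. With $q=\min\{p(y),1-p(y)\}\le2p(y)(1-p(y))$, each such entropy is at most $q\ln(e/q)\le q\ln(1/\eta)+\eta$.

**Sums of signs.** Let $\xi_j$ be independent signs with $\mathbb P(\xi_j=1)\in[1/4,3/4]$, and let $X=\sum_jc_j(\xi_j-\mathbb E\xi_j)$. Then $\mathbb EX^2\ge\frac34\|c\|_2^2$. Each $\xi_j$ has kurtosis at most $7/3$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\tfrac12\|c\|_2.\tag{3}$$

## B Proofs

### B.1 A Proof of Lemma 1

Since $\mathrm L_{n,k}\le n$, we have $\mathfrak C_T\le T$. Always guessing $\star$ errs with probability at most $K/k$ per step. A plurality vote of the policies consistent with past outcomes errs at most $\log_2|\mathcal H|$ times. The geometric mean of these two bounds gives $\mathfrak C_T\le\sqrt{KT\log_2|\mathcal H|}$.

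If $j=\min\{K-1,T\}\ge1$, choose a question with $j+1$ distinct responses. Make them equally likely, and mark $j$ of them that are answers. This gives $\mathrm L_{1,j}\ge1/2$.

If $n=\min\{d,T\}\ge1$, follow a uniformly random branch of a shattered tree of depth $n$, and mark the answers on the two edges at each node. This gives $\mathrm L_{n,1}\ge n/2$. ∎

### B.2 A Proof of Theorem 1(i)

Fix a learner and a $k$-concealed scenario of length $n$, with $nk\le T$. Put $\bar\alpha=\min\{\alpha,1-\alpha\}$ and $m=\lfloor T/n\rfloor$, so that $m\ge T/(2n)\ge k/2$.

Let $p_s$ be the scenario's law of $z_s$ given $(g_{\le s},z_{<s})$. For $y\in S_s$, let
$$v_s(y)=\mathbb E\big[p_s(y)(1-p_s(y))\mid g_{\le s}\big]\le\mathbb E[p_s(y)\mid g_{\le s}]\le1/k .$$
Put $V=\mathbb E\sum_s\sum_{y\in S_s}v_s(y)$. By (2), $V$ is at least half the expected number of mistakes of the best predictor.

**First step: a common template.** We construct two adversaries. Each plays $n$ blocks of $m$ rounds. At the start of block $s$, it draws $g_s$ from the scenario's law given $(g_{<s},z_{<s})$. Let $\mathcal P_s$ denote the complete past at this moment, including $g_s$.

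The adversary asks $x_s$ throughout the block. In each round, all unmarked answers receive one common fresh Bernoulli$(\alpha)$ error. The errors of marked answers are specified below. Write
$$W(a)=\sum_{t\in\text{block }s}(e_t(a)-\alpha).$$
At the end of the block, the adversary computes scores $\sigma(y)\in[-1,1]$ for $y\in S_s$. These will satisfy
$$\mathbb E[\sigma(y)\mid\mathcal P_s]=0,\qquad\mathbb E[\sigma(y)W(a)\mid\mathcal P_s]=0\quad\text{for }a\ne y.\tag{4}$$
It sets $\sigma(\star)=0$ and draws $z_s=z$ with probability
$$p_s(z)\Big(1+\tfrac12\sigma(z)-\tfrac12\sum_{z'}p_s(z')\sigma(z')\Big).\tag{5}$$
These numbers are nonnegative and sum to one. After block $n$, it draws $h$ from the scenario's law given all probes and outcomes. Any remaining rounds give all answers a common fresh Bernoulli$(\alpha)$ error and contribute zero in expectation.

By (4), $z_s$ has law $p_s$ given $\mathcal P_s$. Hence the probes, outcomes and $h$ have the scenario's joint law. Moreover, given everything up to and including $z_s$, the policy $h$ has the scenario's law given $(g_{\le s},z_{\le s})$.

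On $z_s=y$ we have $W(h(x_s))=W(y)$. On $z_s=\star$, its conditional mean is an average of $W(a)$ over unmarked responses, with $\mathcal P_s$-measurable weights. Unmarked responses have $\mathbb E[W(a)\mid\mathcal P_s]=0$. Expanding (5) and using (4) therefore gives
$$\mathbb E[W(h(x_s))\mid\mathcal P_s]=\sum_{y\in S_s}\Big(p_s(y)\,\mathbb E[W(y)\mid\mathcal P_s]+\tfrac12p_s(y)(1-p_s(y))\,\mathbb E[\sigma(y)W(y)\mid\mathcal P_s]\Big).\tag{6}$$
We combine (6) with $\mathrm{Reg}_T\ge\mathcal V_T-\mathcal V_T(h)$.

**Second step: fresh noise.** The first adversary draws a fresh fair sign $\xi_t(y)$ for each round and each marked answer. It makes $e_t(y)$ Bernoulli with mean $\alpha-\bar\alpha\xi_t(y)$, independently. It sets $\sigma(y)=\operatorname{sign}\sum_t\xi_t(y)$, where the sum is over the block and $\operatorname{sign}0=0$.

Condition (4) holds, and $\mathcal V_T$ and $W(y)$ have mean zero. By (3), $\mathbb E[\sigma(y)W(y)\mid\mathcal P_s]\le-\bar\alpha\sqrt m/2$. Thus (6) gives
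$$\mathcal R_T\ge\frac{\bar\alpha}4\sqrt m\,V.\tag{7}$$

**Third step: noise held until observed.** Let $\phi(N)=m/\sqrt{1+N}$ and $N_0=m/k\ge1/2$. Define the price
$$b_s(y)=v_s(y)\,|\phi'(N_0)|\le\frac{N_0}{2(1+N_0)^{3/2}}\le1 .$$
It depends only on $g_{\le s}$.

The second adversary keeps one hidden fair sign for each marked answer. The sign is drawn at the start of the block and redrawn after every round in which the learner plays that answer. If its current value is $\xi_t(y)$, then $e_t(y)$ is drawn independently as a Bernoulli variable with mean
$$\alpha+\frac{\bar\alpha}{32}b_s(y)-\frac{\bar\alpha}4\xi_t(y).\tag{8}$$

Let $N(y)$ count the plays of $y$ in the block. A current sign has not affected any earlier observation, so it is fair given the learner's view and response. Hence $\mathbb E[W(y)\mid\mathcal P_s]=\frac{\bar\alpha}{32}mb_s(y)$, and the learner's expected violation in the block is $\frac{\bar\alpha}{32}\mathbb E\sum_yb_s(y)N(y)$.

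Let $\mathcal O_s$ be the record of responses and revealed errors through block $s$, and condition on $(\mathcal P_s,\mathcal O_s)$. Each sign of the block enters the likelihood through at most one revealed error. So the signs remain independent, as do the variables belonging to different marked answers and the common errors. Since (8) is within $\bar\alpha/2$ of $\alpha$, each likelihood ratio lies in $[1/3,3]$. Each sign therefore has conditional probability in $[1/4,3/4]$ of being positive.

Let $X(y)$ be the sum of $\xi_t(y)$ over the $m-N(y)$ rounds in which $y$ was not played, minus its conditional mean. It involves at most $N(y)+1$ distinct signs, whose coefficients sum to $m-N(y)$. Set
$$\sigma(y)=\tfrac12\Big(\operatorname{sign}X(y)-\mathbb E[\operatorname{sign}X(y)\mid\mathcal P_s,\mathcal O_s]\Big).$$
This score has conditional mean zero, so (4) holds. Under the conditioning, revealed errors are constants, and unrevealed errors have means (8) given the signs. By (3),
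$$\mathbb E[\sigma(y)W(y)\mid\mathcal P_s,\mathcal O_s]=-\frac{\bar\alpha}8\,\mathbb E\big[|X(y)|\mid\mathcal P_s,\mathcal O_s\big]\le-\frac{\bar\alpha}{16}\cdot\frac{m-N(y)}{\sqrt{1+N(y)}}\le-\frac{\bar\alpha}{16}\big(\phi(N(y))-\sqrt m\big).$$
By (6), the expected regret to $h$ in block $s$ is at least
$$\frac{\bar\alpha}{32}\,\mathbb E\sum_{y\in S_s}\Big[b_s(y)\big(N(y)-mp_s(y)\big)+p_s(y)(1-p_s(y))\big(\phi(N(y))-\sqrt m\big)\Big].\tag{9}$$

**Fourth step: the record does not reveal the outcomes.** The joint law of $(g_{\le s},z_{<s},\mathcal O_s)$ is a product of three kinds of factors.

- The law of $g_r$ depends only on $(g_{<r},z_{<r})$.
- The law of the record of block $r$ depends only on $(g_{\le r},\mathcal O_{r-1})$.
- The law of $z_r$ is $p_r$, because the scores have mean zero even given $\mathcal O_r$.

No factor involves both outcomes and records. So $z_{<s}$ and $\mathcal O_s$ are independent given $g_{\le s}$.

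In (9), we may therefore replace $p_s(y)(1-p_s(y))$ by $v_s(y)$. By concealment, replacing $mp_s(y)$ by $N_0$ can only decrease the expectation. Convexity of $\phi$ gives
$$b_s(y)\big(N(y)-N_0\big)+v_s(y)\phi(N(y))\ge v_s(y)\phi(N_0),$$
and $\phi(N_0)\ge\sqrt{mk/3}\ge\sqrt{kT/(6n)}$. Summing over blocks,
$$\mathcal R_T\ge\frac{\bar\alpha}{32}\Big(\sqrt{kT/(6n)}-\sqrt m\Big)V .$$
Adding one eighth of (7) gives $\mathcal R_T\ge\bar\alpha V\sqrt{kT/n}\,/(36\sqrt6)$. Since $72\sqrt6<180$, taking the supremum over scenarios, $n$ and $k$ proves the claim. ∎

### B.3 A Proof of Theorem 1(ii)

It suffices to treat horizons that are powers of two. For a general $T$, use the learner for the largest power of two not exceeding $T$, with confidence $\delta/2$, and restart it once. Regret is subadditive over the two runs, the second run can be padded with errors equal to $\alpha$, and $\mathfrak C_T$ is nondecreasing in $T$.

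Write $\mathfrak C=\mathfrak C_T$, and let $B$ be the claimed bound. If $K=1$, following the only policy gives zero regret. If $K>T$, then $\mathfrak C\ge T/2$ and the claim is trivial. So assume $2\le K\le T$ and $B<T$. Lemma 1 gives
$$KT\le8\mathfrak C^2.\tag{10}$$

**First step: fixing the adversary.** Restrict the learner to responses in $\mathcal H(x_t)$. It is enough to show that, for each finite mixture of deterministic adversaries, some learner has $\mathbb P(\mathrm{Reg}_T>B)\le\delta$.

Indeed, against finitely many deterministic adversaries the game is finite and the learner has perfect recall. The minimax theorem and Kuhn's theorem then give one behavioral strategy that succeeds against all of them. The set of all behavioral strategies is a product of simplices, hence compact. Success against one deterministic adversary is a closed condition, since it involves finitely many coordinates. The finite intersection property gives a strategy that succeeds against every adversary.

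**Second step: self-consistent posterior sampling.** Fix a finite mixture. Let $h$ be a minimizer of $\mathcal V_T(\cdot)$, chosen as a function of the play. Let $o_t=(a_t,e_t(a_t))$. Write
$$\mathcal G_t=(x_{\le t},o_{<t}),\qquad\mathcal F_t=(x_{\le t},e_{\le t},a_{<t})$$
for the learner's view and the full history before $a_t$.

For a strategy $\pi$, let $\mathbb P^\pi$ be the law of the play. Let $\tilde{\mathbb P}^\pi$ have density proportional to $\mathbf 1\{\mathrm{Reg}_T>B\}+\delta/T$ with respect to $\mathbb P^\pi$, and put
$$w_t(a)=\tilde{\mathbb P}^\pi\big(h(x_t)=a\mid\mathcal G_t\big).$$
Consider strategies with $\pi_t(a)\ge1/(T|\mathcal H(x_t)|)$ for all $a\in\mathcal H(x_t)$. They all give positive probability to the same finitely many histories, so $w$ is continuous in $\pi$. Brouwer's theorem gives a strategy with
$$\pi_t=(1-1/T)\,w_t+(1/T)\,\mathrm{Unif}(\mathcal H(x_t))\quad\text{for all }t.$$

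Suppose, for a contradiction, that $\mathbb P^\pi(\mathrm{Reg}_T>B)>\delta$. From now on, all probabilities and information quantities refer to $\tilde{\mathbb P}^\pi$. Under this law, $\{\mathrm{Reg}_T\le B\}$ has probability at most $1/T$. Since $\mathrm{Reg}_T\ge-T$,
$$\mathbb E\,\mathrm{Reg}_T\ge B-2.\tag{11}$$
The density of $\tilde{\mathbb P}^\pi$ is at most $2/\delta$. So the chain rule for relative entropy gives
$$\sum_t\varepsilon_t\le\Lambda:=\ln(2/\delta),\qquad\text{where }\varepsilon_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a_t\mid\mathcal F_t)\,\|\,\pi_t\big).$$

Let $r_t(a)=\mathbb E[e_t(a)\mid\mathcal G_t]-e_t(a)\in[-1,1]$, and note that $r_t(\texttt{IDK})=0$. Pinsker's inequality gives $\mathbb Ee_t(a_t)\le\mathbb E\langle w_t,e_t\rangle+1/T+\sqrt{\varepsilon_t}$. By the definition of $w_t$,
$$\mathbb E\,\mathrm{Reg}_T\le1+\sqrt{T\Lambda}+\mathbb E\sum_tr_t(h(x_t)).\tag{12}$$

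**Third step: the observers.** For $k\in\{1,2,4,\dots,T\}$, let
$$S_t=\{y\in\mathcal Y\cap\mathcal H(x_t):\ 1/(2k)<w_t(y)\le1/k\},$$
omitting the lower limit when $k=T$. As $k$ varies, these sets partition $\mathcal Y\cap\mathcal H(x_t)$. Fix $k$, and let $z_t$ be the outcome of the probe $(x_t,S_t)$.

For each dyadic block of rounds of length at least two, select one of its halves by a fair coin. The coins are independent of each other and of the play. Following the selections downward defines a *representative* round of each block.

For dyadic $m\in[k,T]$, let $Z_t^m$ list the outcomes at the representatives of the length-$m$ blocks that end before round $t$. Then $Z_t^T$ is empty, and $Z_t^{2m}$ is a sublist of $Z_t^m$. All conditional laws and information quantities below are taken for fixed coins, and expectations also average over the coins. Set
$$p_t^m=\mathrm{Law}(z_t\mid\mathcal G_t,Z_t^m),\qquad V_m=\mathbb E\sum_tu(p_t^m),\qquad H_m=\mathbb E\sum_\tau H(p_\tau^m),$$
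where $\tau$ ranges over the $T/m$ representatives.

A block's representative is uniform in the block and independent of the earlier representatives. The law $p_t^m$ depends on the coins only through those earlier representatives. Hence an expected sum over representatives equals $1/m$ times the corresponding sum over all rounds.

For fixed coins, $h$ and the probes at the representatives form a scenario of length $T/m$. The probes up to $\tau$ are functions of $\mathcal G_\tau$, so the scenario is $k$-concealed by the tower property. A predictor knows no more than $(\mathcal G_\tau,Z_\tau^m)$. By (2), its error probability at $\tau$ is therefore at least the mean of $u(p_\tau^m)/2$. Thus
$$V_m\le2m\,\mathrm L_{T/m,k}\le2\mathfrak C\sqrt{m/k}.\tag{13}$$
Also $V_m\le\mathbb E\sum_tw_t(S_t)\le KT/k$. Using (10), and then (2) with $\eta=T^{-2}$ together with (13), we get
$$kV_m\le8\mathfrak C^2,\qquad H_m\le\frac{4V_m\ln T+1}{m}\le\frac{8\mathfrak C\ln T}{\sqrt{km}}+1.\tag{14}$$

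**Fourth step: the observers cannot forecast the errors.**

**Lemma 2.** *Let $k<T$ and $\rho_t(y)=\mathbb E[r_t(y)\mid\mathcal G_t,Z_t^m]$. With the convention $\max\emptyset=0$,*
$$\mathbb E\sum_t\max_{y\in S_t}\rho_t(y)^2\le96k\,(H_m+\Lambda).$$

*Proof.* Fix the coins, and write $Z_t=Z_t^m$. Let $\mu$ and $\nu$ be the laws of $(e_t,a_t)$ given $\mathcal G_t$ and given $(\mathcal G_t,Z_t)$, respectively. Obtain $\mu'$ and $\nu'$ by keeping the law of $e_t$ and redrawing $a_t$ independently from $\pi_t$. A subscript $o$ denotes the induced law of $o_t$.

For $y\in S_t$, the variable $f=\mathbf 1\{a_t=y\}r_t(y)$ is a function of $o_t$ once $\mathcal G_t$ is fixed. Its mean is $0$ under $\mu'$ and $\pi_t(y)\rho_t(y)$ under $\nu'$. Its second moment is at most $\pi_t(y)$ under both. So (1) gives
$$\pi_t(y)\rho_t(y)^2\le4\,\mathrm D(\mu'_o,\nu'_o)^2 .$$
We have $\pi_t(y)\ge w_t(y)/2>1/(4k)$. The triangle inequality through $\mu_o$ and $\nu_o$ then yields
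$$\max_{y\in S_t}\rho_t(y)^2\le48k\,\big[\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu_o\|\mu_o)+\mathrm{KL}(\mu\|\mu')\big].$$
The middle term has mean $I(o_t;Z_t\mid\mathcal G_t)$. The other two compare a conditional law of $a_t$ with $\pi_t$. By convexity, additionally conditioning on $\mathcal F_t$ can only increase their means. These means are therefore at most $I(a_t;Z_t\mid\mathcal F_t)+\varepsilon_t$ and $\varepsilon_t$, respectively.

It remains to bound the two sums of mutual informations. Let $(\mathcal K_t,\omega_t)$ be either $(\mathcal G_t,o_t)$ or $(\mathcal F_t,a_t)$. In both cases $\mathcal K_t$ determines $\mathcal G_t$, and $\mathcal K_{t+1}$ determines $(\mathcal K_t,\omega_t)$. Take $\mathcal K_{T+1}$ to be the whole play. Then
$$H(Z_{t+1}\mid\mathcal K_{t+1})\le H(Z_t\mid\mathcal K_t)-I(\omega_t;Z_t\mid\mathcal K_t)+H(Z_{t+1}\mid Z_t,\mathcal K_{t+1}).$$
The last term vanishes unless $t$ ends a block. If it ends a block with representative $\tau$, the term is at most $H(z_\tau\mid Z_\tau,\mathcal G_\tau)$. Since $Z_1$ is empty, telescoping gives
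$$\sum_tI(\omega_t;Z_t\mid\mathcal K_t)\le\sum_\tau H(z_\tau\mid Z_\tau,\mathcal G_\tau).$$
The average of the right side over the coins is $H_m$, which proves the lemma. ∎

**Fifth step: chaining.** Scale $k$ contributes $\mathbb E\sum_t\sum_{y\in S_t}\mathbf 1\{z_t=y\}r_t(y)$ to (12). For $y\in S_t$ we have $p_t^T(y)=w_t(y)$, so
$$\mathbf 1\{z_t=y\}=w_t(y)+\sum_{\text{dyadic }m\in[k,T/2]}\big(p_t^m(y)-p_t^{2m}(y)\big)+\big(\mathbf 1\{z_t=y\}-p_t^k(y)\big).$$
The first term contributes zero, because $\mathbb E[r_t(y)\mid\mathcal G_t]=0$. The last term contributes at most
$$\mathbb E\sum_t\sum_{y\in S_t}\big|\mathbf 1\{z_t=y\}-p_t^k(y)\big|=2V_k\le4\mathfrak C .$$

For a middle term, let $\Delta_t=\sum_{y\in S_t}|p_t^m(y)-p_t^{2m}(y)|\le2$. Each difference is the conditional mean of $\mathbf 1\{z_t=y\}-p_t^{2m}(y)$ given $(\mathcal G_t,Z_t^m)$. Jensen's inequality gives $\mathbb E\sum_t\Delta_t\le2V_{2m}$, so $\mathbb E\sum_t\Delta_t^2\le4V_{2m}$.

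The differences are functions of $(\mathcal G_t,Z_t^m)$, so we may replace $r_t(y)$ by $\rho_t(y)$. By Cauchy–Schwarz and Lemma 2, the contribution is at most
$$\mathbb E\sum_t\Delta_t\max_{y\in S_t}|\rho_t(y)|\le\sqrt{384\,kV_{2m}(H_m+\Lambda)}\le\mathfrak C\sqrt{384\,(24\ln T+8+8\Lambda)} .$$
The last inequality uses (14) and the bound $kV_{2m}\le3\mathfrak C\sqrt{km}$ from (13).

There are at most $(1+\log_2T)^2$ contributions over all scales. Together with (10) and (12), this gives
$$\mathbb E\,\mathrm{Reg}_T+2\le C_0\,\mathfrak C\ln^2T\sqrt{\ln(T/\delta)}$$
for a universal constant $C_0$ that does not depend on $C$. Any $C>C_0$ contradicts (11). ∎

### B.4 A Proof of Corollary 1

For the lower bound, fix $j$. Draw a generator uniformly from $\{1,\dots,j\}$. Independently, follow a uniformly random branch of a depth-$d_j$ tree shattered by $\mathcal S_j$. Always mark $\{1,\dots,j\}$. The probes are independent of the generator, so the scenario is $j$-concealed. Every guess is wrong with probability at least $1/2$. Hence $\mathrm L_{d_j,j}\ge d_j/2$, and this pair is admissible because $jd_j\le\sum_id_i\le T$.

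For the upper bound, fix a $k$-concealed scenario, assign each policy a generator that represents it, and let $q_i$ be the probability of generator $i$. Guess $\star$ until an outcome reveals the generator. For each $i$, choose in advance the better of two continuations.

- Keep guessing $\star$. The expected number of outcomes equal to $i$ is at most $n/k$.
- On steps that mark $i$, run Littlestone's algorithm for $\mathcal S_i$, which errs at most $d_i$ times on any realizable sequence [13]. On other steps guess $\star$.

The expected number of mistakes is at most
$$\sum_i\min\{n/k,\,(d_i+1)q_i\}\le\sqrt{n/k}\sum_i\sqrt{2d_iq_i}\le\sqrt{(2n/k)\textstyle\sum_id_i}.$$
Finally, $\sum_id_i\le(1+\ln G)\max_jjd_j$ and $G\le T$. Theorem 1 gives the regret rate. ∎

### B.5 A Proof of Corollary 2

Write $\mathfrak C_i=\mathfrak C_T(\mathcal H_i)$ and $\Sigma=\sum_i\mathfrak C_i^2$. By Theorem 1, it suffices to show that the union has $\mathfrak C_T=O(\sqrt{\ln(2M)(MT+\Sigma)})$.

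If some class has more than $T$ responses at a question, then $\mathfrak C_i\ge T/2$ and the claim is trivial. Otherwise, Lemma 1 shows that the union satisfies $KT\le MT+4\Sigma$.

Fix a $k$-concealed scenario of length $n$ with $nk\le T$, and let $J$ be an index with $h\in\mathcal H_J$. First consider a predictor that is told $J=i$. Let $q_i=\mathbb P(J=i)>0$. Put $\tau_0=1$. For $j\ge1$, let $\tau_j$ be the first step $s$ with $\mathbb P(J=i\mid g_{\le s})\le2^{-j}q_i$, or $n+1$ if there is none. Conditioning on the probes up to $\tau_j$ gives
$$\mathbb P(\tau_j\le n\mid J=i)\le2^{-j}.$$

Now condition on $J=i$ and on the probes up to $\tau_{j-1}$, and remove all marks outside the steps $\tau_{j-1}\le s<\tau_j$. On these steps, a marked answer has conditional probability at most $2^j/(kq_i)$. We obtain a $k'$-concealed scenario for $\mathcal H_i$, with $k'=\max\{1,2^{-j}kq_i\}\le k$. Its best predictor makes at most $\mathfrak C_i\sqrt{n/(k'T)}$ expected mistakes.

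Summing over $i$ and $j$, a predictor that knows $J$ makes at most
$$\mu:=\sum_iq_i\sum_{j\ge1}2^{1-j}\,\mathfrak C_i\sqrt{\frac{2^jn}{kq_iT}}\ \le\ 5\sqrt{\frac{n\Sigma}{kT}}$$
expected mistakes.

Without knowing $J$, use weighted majority [24] over the $M$ predictors: take a weighted plurality vote, and halve the weight of each predictor that errs. Each mistake of the vote reduces the total weight by at least a quarter. The vote therefore makes at most $\frac52(\mu+\log_2M)$ expected mistakes.

Always guessing $\star$ makes at most $Kn/k$. Taking the better of the two,
$$\mathrm L_{n,k}\le\tfrac{25}2\sqrt{n\Sigma/(kT)}+\sqrt{\tfrac52(\log_2M)\,Kn/k}.$$
Multiplying by $\sqrt{kT/n}$ proves the claim. ∎

### B.6 A Proof of Theorem 2

**The class.** For $G,\gamma\ge3$, there is a $G$-regular graph of girth at least $\gamma$ on at most $4G^\gamma$ vertices [25]. Take $\gamma=2r+1$ with $r=\lceil\log_2((G+1)T_0)\rceil$, and pass to the bipartite double cover, which does not decrease the girth. Call its sides $U$ and $\mathcal X$. Each has size $Q\le4G^\gamma$.

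At each $x\in\mathcal X$, label the $G$ incident edges by the $G$ answers. A policy is specified by a vertex $u\in U$ and a subset of its neighbors. At a question $x$ in that subset, it answers with the label of the edge $ux$. It abstains elsewhere. Put $T_1=\max\{T_0,2Q^2\}$.

**Long horizons.** Draw $u$ and the subset uniformly. Ask all $Q$ questions in a fixed order, and mark all answers. Each answer has probability $1/(2Q)$. Even a predictor that knows $u$ errs with probability $1/2$ at each neighbor of $u$. So $\mathrm L_{Q,2Q}\ge G/2$, which gives $\mathfrak C_T\ge G\sqrt{T/2}$ for $T\ge T_1$.

**All horizons.** Identify a pair $(x,y)$ with the corresponding edge, and call it *fresh* at the first step where it is marked. Guess a marked answer if it has already been the outcome at the current question, and guess $\star$ otherwise. A mistake occurs only when the outcome is a fresh edge.

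A policy uses at most $G$ edges. In a $k$-concealed scenario, the expected number of mistakes is therefore at most $\min\{G,Gn/k\}\le G\sqrt{n/k}$. Hence $\mathfrak C_T\le G\sqrt T$.

**Short horizons.** Let $n\le T\le T_0$. Call a fresh edge $ux_s$ *late* if $u$ has at least three distinct neighbors among $x_1,\dots,x_s$, and *early* otherwise. This depends only on the probes so far. A policy can cause at most two mistakes on early edges.

We claim that there are at most $6n$ late edges. Consider the subgraph induced by the presented questions and the $\ell$ vertices of $U$ with at least three presented neighbors. It contains every late edge and has at most $(G+1)T_0\le2^r$ vertices. A graph with minimum degree three and girth at least $2r+1$ has more than $2^r$ vertices. So our subgraph can be emptied by repeatedly deleting a vertex of degree at most two. Its number of edges $E$ satisfies $3\ell\le E\le2(n+\ell)$, which gives $E\le6n$.

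By concealment, the expected number of mistakes is at most
$$\min\{2,Gn/k\}+\min\{G,6n/k\}\le(\sqrt2+\sqrt6)\sqrt{Gn/k}.$$
Thus $\mathfrak C_T\le4\sqrt{GT}$.

**No dimension.** Suppose such $D$ and $c$ exist. Take $T_0=G^{\lceil\ln G\rceil}$, so that $\ln T_1=O(\ln^3G)$, and let $G$ be large. Applying Theorem 1 and the all-horizon bound at $T=\max\{2,\lceil D^c\rceil\}$ gives $D\le G^3$. Hence both $T_0$ and $T_1$ exceed $D^c$. The bound at $T_0$ gives $D\le G(\ln G)^{O(1)}$, while the bound at $T_1$ gives $D\ge G^2/(\ln G)^{O(1)}$. This is a contradiction. ∎
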